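# Minimax Contextual Bandits over Arbitrary Norm Balls via Self-Normalized Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of contextual bandits with i.i.d. action sets and polynomially many actions, for every bounded, convex and symmetric reward class. The answer is a function of the star number of the class alone. Earlier general bounds multiply such a dimension by the metric entropy of the class, and we remove that factor. Our learner never builds a confidence set for the reward function. It forms one self-normalized interval per action and explores in proportion to products of interval widths. It needs only two moments of the noise, and adapts to the noise level when the noise is symmetric. For oblivious action sets, we obtain an entropy-free bound in terms of the eluder dimension. A counterexample shows that both bounds can fail for nonconvex classes.

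## 1 Introduction

Let $\mathcal F$ be a known class of functions from a set $\mathcal X$ to $[-1,1]$. In round $t=1,\dots,T$, a learner sees an action set $A_t=(x_{t,1},\dots,x_{t,K})\in\mathcal X^K$, picks an index $a_t$, and observes
$$y_t=f^*(x_{t,a_t})+\varepsilon_{t,a_t},$$
where $f^*\in\mathcal F$ is unknown. Its regret is
$$R_T:=\mathbb E\sum_{t=1}^T\Big\{\max_a f^*(x_{t,a})-f^*(x_{t,a_t})\Big\}.$$
We ask which property of $\mathcal F$ determines the best possible regret when $K$ is large.

Reductions to regression give regret of order $\sqrt{KT\log|\mathcal F|}$ (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022), where $\log|\mathcal F|$ stands for metric entropy if the class is infinite. This is vacuous for $K\ge T$. Russo and Van Roy (2013) have the eluder dimension in place of $K$. For i.i.d. contexts, Foster et al. (2021b) use a disagreement coefficient, which they bound by the square of a star number. Qin and Zhang (2026) give a recent unified treatment based on offline regression.

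Each of these bounds multiplies a cost of exploration by a cost of estimating the whole function $f^*$. The second factor is missing from the general lower bounds, and this is a central gap in the theory of interactive learning (Foster et al., 2021a; Chen et al., 2024). The gap is polynomial. For linear rewards the product gives $d\sqrt T$, although $\tilde O(\sqrt{dT})$ is attainable. For nonparametric classes it changes the exponent of $T$.

In this paper, we close the gap for contextual bandits with many actions when $\mathcal F$ is a norm ball, that is, convex and symmetric. Call $x_1,\dots,x_N\in\mathcal X$, with repetitions allowed, a *$(\Delta,\sigma)$-star* if there are $f_1,\dots,f_N\in\mathcal F$ with
$$f_i(x_i)>\Delta,\qquad \sum_{j\ne i}f_i(x_j)^2\le\sigma^2\qquad\text{for all }i. \tag{1}$$
Let $s(\Delta,\sigma)$ be the supremum of the sizes of such stars. At noise level $\sigma$, define
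$$\Gamma_T:=\sup_{\Delta>0}\ \Delta\min\{T,\ s(\Delta,\sigma)\}.$$
For i.i.d. action sets, we prove that the minimax regret is at most $C(1+\Gamma_T)\log^4(KT)$ for every $K$, and at least $\Gamma_T/256$ once $K>T$. The lower bound uses one fixed action set. Hence, in the worst case over a norm ball, random contexts cost only logarithmic factors.

**Related work on bandits.** Entropy-free bounds are known for particular classes, including linear functions (Auer, 2002; Ruan et al., 2021), kernel balls (Valko et al., 2013) and Lipschitz functions (Slivkins, 2014). Their proofs use ellipsoids or partitions, which a general norm does not supply. For convex classes, Foster et al. (2022) replace $\log|\mathcal F|$ by the logarithm of the number of decisions, and Chen et al. (2024) refine this to a fractional covering number. That handles a fixed set of $K$ actions. With contexts the decisions are policies, so the factor is again large.

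**Related work in statistics and econometrics.** We use the bias-aware linear estimators of Donoho (1994); see also Armstrong and Kolesár (2018). Replacing a variance estimate by an inconsistent random scale is the principle of self-normalized inference (Kiefer et al., 2000; Lee et al., 2022). Our version uses order statistics of batch estimates and is a variant of the method of Kuchibhotla et al. (2024).

**Notation.** We write $|c|$ for the Euclidean norm and $c'$ for the transpose. For $z\in\mathcal X^n$, let $f(z)=(f(z_1),\dots,f(z_n))'$. Throughout, $K,T\ge2$ and $\sigma>0$. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors.

## 2 Minimax Regret

We begin with the construction and the main theorem. We then summarize the algorithm and compare it with earlier bounds in an additive model.

### 2.1 Upper and lower bounds via the star number

Fix a design $z\in\mathcal X^n$, a point $x$ and a bias level $\Delta$. Let $c_\Delta(x;z)$ be the shortest vector $c\in\mathbb R^n$ such that
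$$\sup_{f\in\mathcal F}|f(x)-c'f(z)|\le\Delta .$$
If there is none, set $|c_\Delta(x;z)|=\infty$.

Put $m=128\lceil\log(KT)\rceil$, and suppose we have $m$ batches $(z^b,y^b)$ of $n$ observations each. With $c=c_\Delta(x;z^b)$, batch $b$ proposes the upper and lower endpoints
$$c'y^b\pm(\Delta+\tau|c|), \tag{2}$$
or $\pm\infty$ if $c$ does not exist. The number $\tau$ is specified in Assumption 2.

Let $U_\Delta(x)$ be the $(m/4)$-th largest upper endpoint, and let $L_\Delta(x)$ be the $(m/4)$-th smallest lower endpoint. Let $\Delta$ range over $\mathcal G=\{2^{-k}:0\le k\le\lceil\log_2T\rceil\}$, which has at most $T$ elements, and define
$$L=\max\{-1,\max_\Delta L_\Delta\},\qquad U=\max\big\{\min\{1,\min_\Delta U_\Delta\},\ L+1/T\big\}. \tag{3}$$
The width $w=U-L$ takes values in $[1/T,2]$.

The learner runs in epochs $\ell=0,1,\dots$. Epoch $\ell$ has $J=\lceil\log_2K\rceil$ stages, each made of $m$ batches of size $2^\ell$. Stage $j$ produces, from its own data, an interval function (3) with width $w_j$.

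Each action set $A=(x_1,\dots,x_K)$ has a set of candidates $\mathcal C_\ell(A)$, starting from $\mathcal C_0(A)=\{1,\dots,K\}$. In stage $j$ of epoch $\ell$, the learner samples from
$$\pi_j(a\mid A)\ \propto\ 1\{a\in\mathcal C_\ell(A)\}\prod_{i<j}w_i(x_a). \tag{4}$$
After the epoch, let $[L_a,U_a]$ be the shortest of its $J$ intervals at $x_a$, and set
$$\mathcal C_{\ell+1}(A)=\Big\{a\in\mathcal C_\ell(A):\ U_a\ge\max_{b\in\mathcal C_\ell(A)}L_b\Big\}. \tag{5}$$
This set is never empty.

**Assumption 1.**

(i) $\mathcal F$ is convex and $\mathcal F=-\mathcal F$.

(ii) Its members are measurable, and it has a countable subset that is dense for pointwise convergence.

(iii) $\mathcal X$ contains a null action, at which every $f\in\mathcal F$ vanishes.

**Assumption 2.**

(i) The vectors $(A_t,\varepsilon_{t,1},\dots,\varepsilon_{t,K})$ are i.i.d. with unknown law.

(ii) Given $A_t$, each $\varepsilon_{t,a}$ has mean zero and variance at most $\sigma^2$.

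(iii) Either $\sigma$ is known and $\tau=\sigma$, or each $\varepsilon_{t,a}$ is symmetric given $A_t$ and $\tau=0$.

Assumption 1(ii) only ensures measurability. The null action is used only in the lower bound, and adjoining one does not change $s$. In the symmetric case, the learner does not use $\sigma$.

Write $s(\Delta)=s(\Delta,\Delta)$. Up to a factor of two in the scale, this is the value function star number of Foster et al. (2021b). It is nonincreasing, because the functions in (1) can be scaled down. We will also use
$$s(\Delta,\sigma)\le4(\sigma/\rho)^2\,s(\Delta,\rho)\qquad(0<\rho\le\sigma). \tag{6}$$
To see this, take a $(\Delta,\sigma)$-star of size $N$ and keep each point independently with probability $\rho^2/(2\sigma^2)$. For a kept index $i$, Markov's inequality shows that the sum in (1) over kept points is at most $\rho^2$ with probability at least $1/2$. Such indices form a $(\Delta,\rho)$-star of expected size at least $N\rho^2/(4\sigma^2)$.

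**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) The learner (2)–(5) satisfies*
$$R_T\le C(1+\Gamma_T)\log^4(KT).$$

*(ii) Suppose that almost surely every action is either optimal or suboptimal by at least $g\ge112/T$. Then the same learner satisfies*
$$R_T\le C\{1+s(g/224)(1+\sigma^2/g)\}\log^3(KT).$$

*(iii) Let the noise be $N(0,\sigma^2)$. For any learner, the supremum of $R_T$ over $f^*\in\mathcal F$ and over fixed action sets is at least $\Gamma_T/256$ if $K>T$. For every $K$ and $\Delta$, it is at least*
$$\frac1{96}\min\Big\{T\Delta,\ \frac{\sigma^2\min\{s(\Delta),K-1\}}{\Delta}\Big\}.$$

*Proof of Theorem 1.*

**Step 1: long weight vectors have witnesses.** We claim that, for any $\rho>0$,
$$\rho\,|c_\Delta(x;z)|>\Delta\quad\Longrightarrow\quad\text{some }f\in\mathcal F\text{ has }f(x)>\Delta\text{ and }|f(z)|\le\rho. \tag{7}$$
Put $r=\Delta/\rho$. By symmetry, the bias of $c$ equals $\sup_f\{f(x)-c'f(z)\}$. This is continuous in $c$ and exceeds $\Delta$ on the compact ball $|c|\le r$. Apply Sion's minimax theorem to this ball and the convex set $\{(f(x),f(z)):f\in\mathcal F\}\subset\mathbb R^{n+1}$. It gives
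$$\Delta<\min_{|c|\le r}\sup_f\{f(x)-c'f(z)\}=\sup_f\{f(x)-r|f(z)|\}.$$
Choose $f$ with $f(x)>\Delta+r|f(z)|$ and multiply it by $\Delta/(\Delta+r|f(z)|)$. The result lies in $\mathcal F$ and proves (7).

Now let $X_0,\dots,X_n$ be i.i.d., and let $X_{-i}$ omit $X_i$. By (7), the indices $i$ with $\sigma|c_\Delta(X_i;X_{-i})|>\Delta$ form a $(\Delta,\sigma)$-star. Exchangeability therefore gives
$$\Pr\{\sigma|c_\Delta(X_0;X_{-0})|>\Delta\}\le\frac{s(\Delta,\sigma)}{n+1}. \tag{8}$$

**Step 2: coverage at every point.** Condition on everything before a given stage. The policy is fixed within the stage, so its observations are i.i.d. Given the played points, the noises are independent and centered, with variance at most $\sigma^2$. They are symmetric in the second case of Assumption 2(iii).

Fix any $x$ and $\Delta$. A finite upper endpoint in (2) is at least $f^*(x)+c'\varepsilon+\tau|c|$. By Cantelli's inequality or by symmetry, it is at least $f^*(x)$ with probability at least $1/2$. The batches are independent, so Hoeffding's inequality gives $\Pr\{U_\Delta(x)<f^*(x)\}\le e^{-m/8}$. The lower endpoint is treated in the same way. Hence
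$$\Pr\{f^*(x)\notin[L(x),U(x)]\}\le2Te^{-m/8}\le\frac1{KT^2}. \tag{9}$$

**Step 3: width at a typical point.** Let $X$ be a fresh draw from the law of the points played in the stage, and let $n$ be the batch size. Fix $\Delta\in\mathcal G$. Call a batch *bad* if $\sigma|c_\Delta(X;z^b)|>\Delta$. Call it *noisy* if it is not bad and $|c'\varepsilon|>4\Delta$.

By (8) and Markov's inequality, the probability that at least $m/8$ batches are bad is at most $8s(\Delta,\sigma)/n$. Given $X$ and the designs, batches are noisy independently, each with probability at most $1/16$ by Chebyshev's inequality. So the probability that at least $m/8$ are noisy is at most $e^{-m/128}\le1/T$.

Every remaining batch has both endpoints within $7\Delta$ of $f^*(X)$. Outside the two events above, fewer than $m/4$ batches are exceptions, and thus $U_\Delta(X)-L_\Delta(X)\le14\Delta$. For $u\in[14/T,2]$, choose $\Delta\in\mathcal G\cap(u/28,u/14]$ to obtain
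$$\Pr\{w(X)>u\}\le\frac{8s(u/28,\sigma)}n+\frac1T. \tag{10}$$

**Step 4: from typical points to all candidates.** Fix an epoch $\ell$ and an action set $A$. Define
$$Z_j(A)=\sum_a\pi_j(a\mid A)w_j(x_a),\qquad \bar Z(A)=\frac1J\sum_{j=1}^JZ_j(A),\qquad W(A)=\max_{a\in\mathcal C_\ell(A)}\min_jw_j(x_a).$$
By (4), $Z_j$ is the ratio of two consecutive normalizing constants. The product telescopes:
$$\prod_{j=1}^JZ_j(A)=\frac1{\#\mathcal C_\ell(A)}\sum_{a\in\mathcal C_\ell(A)}\prod_{j=1}^Jw_j(x_a)\ge\frac{W(A)^J}K.$$
Since $K^{1/J}\le2$, the inequality of arithmetic and geometric means yields
$$W(A)\le2\bar Z(A). \tag{11}$$

**Step 5: the upper bounds.** Epoch 0 costs at most $2Jm$. Let round $t$ belong to epoch $\ell+1$, and let $r_t$ be its instantaneous regret. The set $A_t$ is independent of all completed stages. By (9), with probability at least $1-1/T$, all their intervals cover $f^*$ at all $K$ points of $A_t$.

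On this event, an optimal action $a^*$ survives every application of (5). Any $a\in\mathcal C_{\ell+1}(A_t)$ has $U_a\ge L_{a^*}$, so its gap is at most $U_{a^*}-L_a\le2W(A_t)$. By (11),
$$r_t\le4\bar Z(A_t), \tag{12}$$
where $\bar Z$ refers to epoch $\ell$.

A point drawn from $\pi_j(\cdot\mid A_t)$ is a fresh draw $X$ for stage $j$ in the sense of Step 3. By Jensen's inequality, $\mathbb E\,\phi(Z_j(A_t))\le\mathbb E\,\phi(w_j(X))$ for convex $\phi$. Also $2^\ell\ge t/(4Jm)$, so the probability in (10) is at most
$$p_t(u):=\min\{1,\ 32Jm\,s(u/28,\sigma)/t\}+1/T.$$
We may assume $T\ge7$. Then $\mathbb Er_t\le58/T+4\int_{14/T}^2p_t(u)\,du$, and
$$\sum_{t\le T}p_t(u)\le1+32Jm(1+\log T)\min\{T,s(u/28,\sigma)\}. \tag{13}$$
The minimum is at most $28\Gamma_T/u$. Integration over $u$ proves (i).

Under the gap condition, $r_t$ is either zero or at least $g$. So (12) implies $r_t\le(8\bar Z(A_t)-g)_+$, and
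$$\mathbb Er_t\le\frac2T+8\int_{g/8}^2p_t(u)\,du.$$
By (6), $s(\Delta,\sigma)\le s(\Delta)(1+4\sigma^2/\Delta^2)$. Substituting this into (13) and integrating proves (ii).

**Step 6: the lower bounds.** Let $K>T$, and take a $(\Delta,\sigma)$-star of size $1\le N\le T$. The column sums $v_j=\sum_{i\ne j}f_i(x_j)^2$ total at most $N\sigma^2$. Hence $I=\{j:v_j\le2\sigma^2\}$ has at least $N/2$ elements. Use the fixed action set $(x_j)_{j\in I}$, padded with null actions. Draw $f^*=\pm f_i$, with a uniform sign and with $i$ uniform in $I$.

An action $x$ has regret at least $\Delta-f_i(x)$ under $f_i$, and at least $f_i(x)$ under $-f_i$. Both regrets are nonnegative, and they sum to at least $\Delta$. Let $P_{\pm i}$ be the laws of the first $n$ rounds under $\pm f_i$, and let $P_0$ be the law under zero means. The expected regret in round $n+1$ is then at least
$$\frac\Delta2\Big\{1-\operatorname*{avg}_{i\in I}\mathrm{TV}(P_{+i},P_{-i})\Big\}. \tag{14}$$

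Let $Q_i$ be obtained from $P_{+i}$ by changing the mean of arm $i$ alone to zero. These two laws agree on histories that never play arm $i$. Therefore
$$\mathrm{TV}(P_0,P_{+i})\le P_0(i\text{ is played})+\mathrm{TV}(P_0,Q_i).$$
The first term averages to at most $2n/N$. If $N_j$ counts the plays of arm $j$, then
$$\operatorname*{avg}_{i\in I}\mathrm{KL}(P_0\|Q_i)\le\frac1{\#I}\sum_{j\in I}\frac{v_j\,\mathbb E_0N_j}{2\sigma^2}\le\frac{2n}N.$$
By Pinsker's and Jensen's inequalities, the second term averages to at most $\sqrt{n/N}$. The same bounds hold for $P_{-i}$.

For $n\le N/64$, the average in (14) is thus at most $5/16$. Each of the first $\lfloor N/64\rfloor+1$ rounds costs at least $\Delta/4$, for a total of at least $\Delta N/256$. Taking the supremum over stars gives the first claim of (iii).

For the second claim, take a $(\Delta,\Delta)$-star of size $N=\min\{s(\Delta),K-1\}\ge1$, scaled so that $f_i(x_i)=\Delta$. With $I=\{j:v_j\le2\Delta^2\}$, we get directly
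$$\operatorname*{avg}_{i\in I}\mathrm{KL}(P_0\|P_{\pm i})\le\frac{3n\Delta^2}{\sigma^2N}.$$
So (14) is at least $\Delta/4$ whenever $n\le\sigma^2N/(24\Delta^2)$. Summing over these rounds completes the proof. ∎

In the standard case $\sigma=1$, the rate takes the form
$$\Gamma_T\asymp\sup_{0<\Delta\le1}\min\{T\Delta,\ s(\Delta)/\Delta\}. \tag{15}$$
One direction is (6). For the other, scale a $(\Delta,\Delta)$-star so that $f_i(x_i)=\Delta$, and repeat each point $\lfloor(1+\Delta^{-2})/2\rfloor$ times. This gives a $(\Delta/2,1)$-star.

By part (iii), the rate (15) is already tight when $K$ exceeds $s(\Delta)$ at a nearly maximizing scale. For smaller $K$, or if only certain tuples in $\mathcal X^K$ may occur as action sets, the upper bound remains valid but need not be tight.

**Related work on the star number and optimal design.** For binary classes, Hanneke and Yang (2015) use the star number to control disagreement regions, and (8) is a real-valued counterpart. The corresponding gap-dependent bound of Foster et al. (2021b) has order $s^2\log|\mathcal F|/g$ and does not require convexity. For norm balls, part (ii) reduces it to $\tilde O(s/g)$. The telescoping product in Step 4 adapts the analysis of a multiplicative algorithm for John ellipsoids by Cohen et al. (2019). We apply it to arbitrary widths, separately in each context. It takes the place of the distributional optimal designs that Ruan et al. (2021) construct for linear rewards.

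### 2.2 An algorithm for a general norm ball

The learner stores its completed stages and evaluates (3)–(5) only at the current action set.

> **Algorithm 1: Elimination via self-normalized intervals**
>
> **Input:** $\mathcal F$, $K$, $T$, $\tau$.
>
> For each epoch $\ell=0,1,\dots$ and each stage $j=1,\dots,J$, repeat $m2^\ell$ times:
>
> 1. Receive $A_t$, and evaluate the intervals (3) of all completed stages at its points.
> 2. Compute $\mathcal C_1(A_t),\dots,\mathcal C_\ell(A_t)$ from (5).
> 3. Draw $a_t$ from (4), and add $(x_{t,a_t},y_t)$ to the current stage.
>
> Stop after $T$ rounds.

The class enters only through the convex program that defines $c_\Delta$. The algorithm needs no knowledge of $s$, of the gap, or of the law of the action sets.

### 2.3 The two-way additive model

Take $\sigma=1$, $0<\alpha\le1$ and $\mathcal X=[0,1]^2$, with a null action adjoined. Let $\mathcal F$ consist of the functions $f(u,v)=\{h_1(u)+h_2(v)\}/2$, where each $h_i$ is bounded by one and is $\alpha$-Hölder with constant one. The action sets need not be product sets, so the coordinates cannot be explored separately.

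Put $k=2\log_2(4D)$, where $D$ is the least positive integer with $D^\alpha\ge 2\log_2(4D)/\Delta$. Put $\rho=\Delta/(2\sqrt k)$. Cut each axis into $D$ equal bins, and view each point as an edge between its two bins.

Suppose a $(\Delta,\rho)$-star has $4D$ points. The resulting bipartite multigraph has $2D$ vertices and $4D$ edges. It therefore contains a subgraph of minimum degree at least three, and hence a cycle of length at most $k$. Along that cycle, the alternating sum of any $f\in\mathcal F$ is at most $kD^{-\alpha}/2$ in absolute value. For a point $x_i$ on the cycle, the Cauchy–Schwarz inequality gives
$$\Delta<f_i(x_i)\le\sqrt k\,\rho+kD^{-\alpha}/2\le\Delta,$$
a contradiction.

By (6), $s(\Delta,1)\le64Dk/\Delta^2=\tilde O(\Delta^{-2-1/\alpha})$. Disjoint bumps in $h_1$ show that $s(\Delta)\gtrsim\Delta^{-1/\alpha}$ for small $\Delta$. The minimax regret is therefore $T^{(1+\alpha)/(1+2\alpha)}$ up to logarithmic factors. For Lipschitz components this is $T^{2/3}$, whereas the general bounds of Section 1 give at best $T^{3/4}$ or $\sqrt K\,T^{2/3}$.

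Table 1 adds two classes whose known optimal rates also follow from Theorem 1:

- In a $d$-dimensional space, the matrix $(f_i(x_j))$ of a normalized $(\Delta,\Delta)$-star has rank at most $d$, trace $N\Delta$ and squared Frobenius norm at most $2N\Delta^2$. Hence $s(\Delta)\le2d$.
- For a Hölder ball on $[0,1]^p$, the points of a $(\Delta,\Delta/2)$-star are $(\Delta/2)^{1/\alpha}$-separated. Hence $s(\Delta)=O(\Delta^{-p/\alpha})$.

**Table 1: Regret with many actions, up to logarithmic factors**

| Class | Dimension × entropy bound | Theorem 1 |
|---|---|---|
| Ball in a $d$-dimensional space | $d\sqrt T$ | $\sqrt{dT}$ |
| $\alpha$-Hölder on $[0,1]^p$ | $T^{(2p+\alpha)/(2p+2\alpha)}$ | $T^{(p+\alpha)/(p+2\alpha)}$ |
| Two-way additive, $\alpha$-Hölder | $T^{(2+\alpha)/(2+2\alpha)}$ | $T^{(1+\alpha)/(1+2\alpha)}$ |

*Note.* The middle column evaluates both factors at the target accuracy, which is the most favorable reading of that bound.

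## 3 Beyond the Assumptions

We now examine Assumptions 2(i) and 1(i) in turn.

**Oblivious action sets.** Define $e(\Delta,\sigma)$ as in (1), but with the sum taken over $j<i$. Then $e(\Delta,\Delta)$ is the eluder dimension, up to a factor of two in the scale. Inequality (6) holds for $e$ with the same proof. Let $\Gamma^e_T$ be $\Gamma_T$ with $e$ in place of $s$.

**Theorem 2.** *Let Assumption 1 hold. Suppose the action sets are arbitrary but fixed in advance, and the noise is i.i.d. $N(0,\sigma^2)$ with $\sigma$ known. Some learner has*
$$R_T\le C(1+\Gamma_T^e)\log^2(KT).$$
*In particular, if $\sigma=1$ and $e(\Delta,\Delta)\le d_E$ for all $\Delta\ge1/T$, then $R_T=\tilde O(1+\sqrt{d_ET})$.*

*Proof of Theorem 2.* We use the layering scheme of Auer (2002). Let $\lambda^2=2\log(2KT^3)$. Keep a data set $\Psi_k$ for each $\Delta_k=2^{-k}\in\mathcal G$. In each round, start with all actions as candidates and visit $k=0,1,\dots$. At level $k$, compute $c=c_{\Delta_k}(x;\Psi_k)$ for every candidate $x$.

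- If some candidate has $\lambda\sigma|c|>\Delta_k$, play the first such candidate, add the observation to $\Psi_k$, and end the round.
- Otherwise, keep the candidates whose estimate $c'y$ is within $4\Delta_k$ of the largest, and continue.

If all levels are passed, play any remaining candidate.

Generate the noise of each $\Psi_k$ from its own i.i.d. sequence. By induction over rounds, the points in $\Psi_0,\dots,\Psi_k$ and their arrival times are determined by the sequences of the levels below $k$. So the level-$k$ weights are independent of the level-$k$ noise. A union bound over rounds, actions and levels shows that $|c'\varepsilon|\le\lambda\sigma|c|$ holds throughout, with probability at least $1-1/T$.

On this event, every estimate used at level $k$ has error at most $2\Delta_k$. An optimal action survives, and all survivors have gap at most $8\Delta_k$. A round assigned to $\Psi_k$ thus costs at most $16\Delta_k$, and a round that passes all levels costs at most $8/T$. By (7) and (6),
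$$\#\Psi_k\le\min\{T,e(\Delta_k,\lambda\sigma)\}\le4\lambda^2\Gamma_T^e/\Delta_k.$$
Summing over $k$ proves the theorem. ∎

The result does not extend to adaptively chosen action sets. There, Jin (2026) shows that linear rewards already force regret of order $K^{1/4}\sqrt{dT}$, up to logarithms, for $K\le d$.

**Nonconvex classes.** For a general class, the eluder dimension at scale $\epsilon$ is the greatest length of a sequence $(x_t)$ admitting $h_t\in\mathcal F-\mathcal F$ with $|h_t(x_t)|>\epsilon$ and $\sum_{j<t}h_t(x_j)^2\le\epsilon^2$.

**Theorem 3.** *Let $d$ be large, $K=d^2$ and $T=\lfloor d^2/32\rfloor$. There is a class on $K$ fixed actions, with $\log|\mathcal F|=O(d)$ and eluder dimension below $32d$ at every scale, on which every learner has worst-case regret at least $T/20$ under $N(0,1)$ noise.*

This regret has order $d\sqrt T$, whereas an entropy-free bound would give $\tilde O(\sqrt{dT})$. So Assumption 1(i) cannot be dropped from Theorem 1 or Theorem 2.

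*Proof of Theorem 3.* Put $\delta=d^{-1/2}$. For $i\le K$ and $v\le2^d$, draw independent uniform vectors $b_{i,v}\in\{\pm1\}^K$, and define
$$f_{i,v}(j)=\delta\,b_{i,v}(j)+\tfrac12\,1\{j=i\}.$$

We first bound the eluder dimension. In an eluder sequence of length $32d$, the points are distinct, the witnessing pairs are distinct, and $\epsilon<1$. Each of the last $16d$ pairs has sign vectors that differ on at most $d/4+2\le d$ of the first $16d$ points. These pairs are the edges of a simple graph, which contains a forest with $r=\lceil4\sqrt d\rceil$ edges.

For fixed points and a fixed forest, the disagreement patterns along the edges are independent and uniform. By Hoeffding's inequality, all of them have at most $d$ disagreements with probability at most $e^{-6dr}$. The union bound $K^{16d}(K2^d)^{2r}e^{-6dr}$ tends to zero.

Next, let $M(\theta)=\prod_j\cosh\theta_j$ and
$$\Theta=\Big\{\theta\in[-d^2,d^2]^K:\ \sum_j\min(1,\theta_j^2)\le d/2\Big\}.$$
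We claim that, with probability tending to one,
$$2^{-d}\sum_v\exp(\theta'b_{i,v})\ge M(\theta)/4\qquad\text{for all }i\text{ and }\theta\in\Theta. \tag{16}$$
For $n$ i.i.d. nonnegative variables $Y$, the standard lower-tail inequality states that their average falls below $\mathbb EY/2$ with probability at most $\exp\{-n(\mathbb EY)^2/(8\mathbb EY^2)\}$. Here $\mathbb EY=M(\theta)$ and
$$\mathbb EY^2/(\mathbb EY)^2=\prod_j(1+\tanh^2\theta_j)\le e^{d/2}.$$
So the failure probability at one pair $(i,\theta)$ is at most $\exp(-2^de^{-d/2}/8)$. Take a union bound over $i$ and over a $1/4$-net of $\Theta$ in $\ell_1$, which has size $\exp\{O(K\log d)\}$. Moving to a net point changes the ratio of the two sides by a factor of at most $e^{1/2}<2$. This proves (16). Fix a class with both properties.

Let $Q$ be the law of the history when the means are $\delta b$, with $b$ uniform on $\{\pm1\}^K$. Let $\theta_j$ be $\delta$ times the total reward from arm $j$. Under $Q$, we have $\theta_j=\delta^2b_jN_j+\delta E_j$, where $N_j$ counts the plays of arm $j$ and $E_j$ sums its noise. Since $\mathbb E\sum_jE_j^2=T$,
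$$\mathbb E\sum_j\min(1,\theta_j^2)\le2\delta^2\,\mathbb E\sum_j(N_j+E_j^2)\le d/8,\qquad\mathbb E\max_j|\theta_j|\le d.$$
By Markov's inequality, $Q(\theta\in\Theta)\ge1/2$.

Relative to zero means, the likelihood of a history under means $\delta b$ is $\exp(\theta'b-T\delta^2/2)$. On histories that never play arm $i$, the likelihood under $f_{i,v}$ is this expression with $b=b_{i,v}$. Let $P_i$ be the law under $f_{i,v}$ with $v$ uniform. By (16),
$$\operatorname*{avg}_iP_i(i\text{ is never played})\ge\frac14\operatorname*{avg}_iQ(\theta\in\Theta,\ i\text{ is never played})\ge\frac14\Big(\frac12-\frac TK\Big)>\frac19.$$
If arm $i$ is never played, each round costs at least $1/2-2\delta\ge9/20$. The average regret is therefore at least $T/20$. ∎
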